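# A Short Proof of Identifiability for Linear Latent Variable Models Subject to Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear causal models with measurement error, or with unobserved root causes, whose mixing matrix is known up to permutation and scaling of its columns. Yang et al. (2022) proved that, under a two-part faithfulness assumption, such a model is identified exactly up to its direct ordered grouping equivalence class. Their proof exchanges variables one pair at a time and tracks the edges that appear or cancel. We give a short proof under the same assumption. To each variable we attach the subspace spanned by its row of the mixing matrix and the rows of its parents. A dimension comparison shows that all faithful models share these subspaces, and the subspaces determine both the grouping and whether a model is faithful. The argument also shows that the members of the class have isomorphic diagrams and are the sparsest models satisfying conventional faithfulness. Only elementary linear algebra is used.

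## 1 Introduction

A linear acyclic causal model with independent non-Gaussian noise is determined by its observational distribution when every variable is observed (Shimizu et al., 2006). This fails when some variables are latent (Hoyer et al., 2008; Salehkaleybar et al., 2020) or measured with error (Zhang et al., 2018). One can often still recover the mixing matrix, which expresses the variables in terms of the noise. The question is then which causal models share a given mixing matrix.

Yang et al. (2022) answered it for linear structural equation models with measurement error (SEM-ME) and with unobserved roots (SEM-UR). They showed that the two problems correspond under transposition, and that conventional faithfulness identifies a model up to its *ancestral ordered grouping* (AOG) equivalence class. Their main identifiability theorem states that a second faithfulness condition reduces the ambiguity to exactly the *direct ordered grouping* (DOG) equivalence class. Its proof passes through a chain of intermediate models and has six parts, four of which divide into three cases.

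In this paper, we prove that theorem by comparing the two models directly. The object compared is the *family space* of a variable, the span of the mixing-matrix rows of that variable and its parents. There are three steps:

1. A variable is in the group of a given center exactly when their rows lie in the same family spaces (Lemma 1).
2. The second faithfulness condition depends only on the mixing matrix and the collection of family spaces (Lemma 2).
3. In a competing model that satisfies conventional faithfulness, each family space either equals its true counterpart or has larger dimension (Lemma 3).

Identifiability, its sharpness, the isomorphism of diagrams and the sparsity property follow together (Theorem 3). We also prove the transposition and AOG theorems (Theorems 1 and 2), so no earlier result is assumed. The three theorems carry the same numbers as in Yang et al. (2022).

The closest later work is Yang et al. (2024), which allows confounding and measurement error simultaneously. It uses a different faithfulness assumption, which equates ranks with bottleneck sizes in the manner of Adams et al. (2021). Dai et al. (2026) characterize when two latent variable graphs generate the same set of distributions. For generic parameters, Cai and Hara (2026) recover the sparsest diagram from cumulants, and Boushehrian et al. (2026) identify direct effects in a known, possibly cyclic, graph. Here the graph is unknown, and the conclusion holds at every faithful parameter value. Spans over a node and its parents, and intersections of such spans, were used by Jin and Syrgkanis (2023) in causal representation learning, where they are obtained from multiple environments. We show that faithfulness determines them from a single mixing matrix.

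## 2 Model description

All diagrams are finite directed acyclic graphs with nonzero edge weights. We write $Pa(v)$ and $An(v)$ for the parents and ancestors of $v$, with $v\notin An(v)$. The total effect of $u$ on $v$ is the sum, over directed paths from $u$ to $v$, of the products of the weights. The total effect of a node on itself is $1$.

### 2.1 Linear SEM with measurement error

**Definition 1 (Linear SEM-ME, canonical form).** A linear SEM-ME has a diagram on a set $\mathcal Z\cup\mathcal Y$ of underlying variables. Those in $\mathcal Y$ are observed exactly, and those in $\mathcal Z$ are observed with independent additive errors. A childless node of $\mathcal Z$ is a *u-leaf* node, and every other node is an *nu-leaf* node. Each variable equals the weighted sum of its parents, plus an independent noise term if it is an nu-leaf node.

The noise of a u-leaf node is counted as part of its measurement error. The mixing matrix $\mathbf W^{ME}$ has a row for each underlying variable and a column for each nu-leaf node. Its $(v,i)$ entry is the total effect of $i$ on $v$.

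### 2.2 Linear SEM with unobserved roots

**Definition 2 (Linear SEM-UR).** A linear SEM-UR has a diagram on observed variables $\mathcal X$ and parentless latent variables $\mathcal H$. Each variable equals the weighted sum of its parents plus an independent noise term.

The mixing matrix $\mathbf W^{UR}$ has a row for each observed variable and a column for each noise term. Its $(i,v)$ entry is the total effect of $v$ on $i$.

### 2.3 Separability assumption

**Assumption 1 (Separability).** The observational distribution determines the mixing matrix up to permutation and nonzero scaling of its columns.

An *alternative* to a model $M$ is a model of the same kind, with the same sets $\mathcal Z,\mathcal Y$ (resp. $\mathcal X$), whose mixing matrix agrees with that of $M$ in this sense. After its noise terms are permuted and rescaled, an alternative generates the same observations as $M$. Under Assumption 1, the extent of identifiability is therefore the set of alternatives that satisfy the chosen faithfulness assumption.

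## 3 Mapping between the models

**Theorem 1.** *Suppose that the weighted diagram of a SEM-UR is the reverse of that of a SEM-ME, with latent variables corresponding to u-leaf nodes. Then, with corresponding indices, $\mathbf W^{UR}=(\mathbf W^{ME})^{\top}$.*

Proofs are given in Appendix A. Theorem 1 lets us treat both models through one definition.

**Definition 3 (Representation).** Let $\mathbf W$ have rows $w_v\in\mathbb R^n$, $v\in\mathcal V$. A *representation* of $\mathbf W$ consists of a diagram on $\mathcal V$ with weights $c_{vu}$ and a set $B$ of $n$ *nu-leaf* nodes, each assigned a different column. The remaining nodes, called *u-leaf* nodes, have no children. We require

$$
w_v=\sum_{u\in Pa(v)}c_{vu}w_u+\varepsilon_v, \tag{1}
$$

where $\varepsilon_v$ is a nonzero multiple of the unit vector of the column of $v$ if $v\in B$, and $\varepsilon_v=0$ otherwise.

Scaling rows or columns changes only the nonzero constants in (1). Hence, once their columns are matched, a SEM-ME and an alternative to it are two representations of one matrix. The same holds for a SEM-UR after transposing and reversing edges. In that case each variable is named by its noise term, and if the columns can be matched in several ways, we fix any one.

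We state everything below for representations. Reversing the edges gives the SEM-UR assumption and groupings of Yang et al. (2022, Assumption 3 and Definitions 4 and 6).

Throughout, $M$ and $M'$ are representations of $\mathbf W$, and primes refer to $M'$. We label the columns by the nodes $i\in B$ to which $M$ assigns them, and write $e_i$ for the unit vectors. **The node to which $M'$ assigns column $i$ is denoted by $\sigma i$.** Thus $B'=\sigma B$.

## 4 Identifiability of models

### 4.1 Faithfulness assumption

A *possible parent* of $v$ is a node $u\ne v$ that is either an ancestor of $v$ or a u-leaf node with $Pa(u)\subseteq An(v)$. The following is Assumption 2 of Yang et al. (2022, Appendix B), written in terms of rows. It is unaffected by scaling rows or columns.

**Assumption 2 (Faithfulness).**

- **(a)** Every node has nonzero total effect on each of its descendants.
- **(b1)** Let $v$ be any node, and let $y$ be $w_v$ with its entries outside $An(v)$ set to zero. If $y$ is a linear combination of the rows of $k\le|Pa(v)|$ possible parents of $v$, then $k=|Pa(v)|$, and each u-leaf node among them has all its parents in $Pa(v)$.
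- **(b2)** Let $v$ be a u-leaf node with a parent $i$, let $Q=Pa(v)\cup Pa(i)$, and let $y$ be $w_v$ with entry $i$ set to zero. If $y$ is a linear combination of the rows of $k\le|Q|-1$ possible parents of $i$, then $k=|Q|-1$, and each u-leaf node among them has all its parents in $Q$.

Part (a) is conventional faithfulness. Parts (b1) and (b2) together form part (b).

### 4.2 Ancestral ordered grouping

**Definition 4 (AOG).** Each $i\in B$ is the *center* of an *ancestral group*. A u-leaf child $l$ of $i$ belongs to this group if $Pa(l)\setminus\{i\}\subseteq An(i)$. Each remaining u-leaf node forms a group by itself.

By acyclicity, the groups partition $\mathcal V$. An order of the groups is *causal* if no edge goes from a later group to an earlier one. Such an order exists: list the groups with centers in a topological order of their centers, and put the others last. The *AOG equivalence class* of $M$ consists of the alternatives with the same ordered groups, meaning the same groups with a common causal order.

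**Theorem 2.** *Let $M$ satisfy Assumption 2(a). For an alternative $M'$, the following are equivalent:*

- *(i) $M'$ satisfies Assumption 2(a).*
- *(ii) $M'$ is in the AOG equivalence class of $M$.*
- *(iii) For every $i\in B$, the node $\sigma i$ is in the ancestral group of $i$ in $M$.*

*In this case the two models admit the same causal orders of the groups.*

**Proposition 1.** *Let $M$ satisfy Assumption 2(a). Every choice of nodes $\sigma i$ as in (iii) arises from exactly one representation. For a SEM-UR, this representation is always an alternative. For a SEM-ME, it is an alternative if and only if $\sigma i=i$ for all $i\in\mathcal Y$.*

### 4.3 Direct ordered grouping

**Definition 5 (DOG).** Each $i\in B$ is the center of a *direct group*. A u-leaf child $l$ of $i$ belongs to this group if

$$
Pa(l)\setminus\{i\}\subseteq Pa(i)\qquad\text{and}\qquad Pa(l)\subseteq Pa(k)\ \text{ for every child } k \text{ of } i. \tag{2}
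$$

Each remaining u-leaf node forms a group by itself.

Condition (2) says that the edge $i\to l$ violates Condition 1 of Yang et al. (2022), which goes back to Zhang et al. (2018). Direct groups refine ancestral groups. Causal orders and the *DOG equivalence class* are defined as before, using direct groups. We can now state the main theorem.

**Theorem 3.** *Let $M$ satisfy Assumption 2. For an alternative $M'$, the following are equivalent:*

- *(i) $M'$ satisfies Assumption 2.*
- *(ii) $M'$ is in the DOG equivalence class of $M$.*
- *(iii) For every $i\in B$, the node $\sigma i$ is in the direct group of $i$ in $M$.*
- *(iv) $M'$ satisfies Assumption 2(a) and has no more edges than $M$.*

*In this case, exchanging $i$ with $\sigma i$ for all $i\in B$ is an isomorphism of the unweighted diagrams that preserves every group. In particular, under Assumptions 1 and 2, a linear SEM-ME or SEM-UR is identified exactly up to its DOG equivalence class.*

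The equivalence of (i) and (ii) is Theorem 3 of Yang et al. (2022), in both directions. The isomorphism and condition (iv) give their Propositions 3 and 4: members of the class have the same edges across groups, and every other member of the AOG class has strictly more edges.

**Corollary 1.** *Under Assumptions 1 and 2, the unweighted diagram of a SEM-UR is identified up to the names of its latent variables.*

Indeed, $i$ and $\sigma i$ are the noise terms of the same observed variable in the two models, so the isomorphism fixes every observed variable. Combining Proposition 1 with condition (iii) of each theorem also gives the sizes of the classes.

**Corollary 2.** *Under Assumption 2(a) (resp. Assumption 2), the AOG (resp. DOG) equivalence class has $\prod_G|G|$ members, counted as assignments $\sigma$ of noise terms. The product is over all ancestral (resp. direct) groups, omitting for a SEM-ME those with center in $\mathcal Y$.*

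**Remark 1.** The count in Yang et al. (2022) does not omit these groups. They must be omitted because an exactly observed variable cannot become a u-leaf node. Yang et al. (2024) build this restriction into their definitions of the groups.

## 5 Conclusion and Discussion

The family spaces of a faithful model are determined by its mixing matrix. What remains free is the choice of a center among rows that no family space separates, and this freedom is the DOG equivalence class. The dimensions of the family spaces count the edges, which explains why minimizing the number of edges over the AOG class, as in the recovery algorithm of Yang et al. (2022), returns a member of the DOG class. We have not treated the combined model of Yang et al. (2024), in which the rows need not span the whole space.

## References

Adams, J., Hansen, N., and Zhang, K. (2021). Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. *Advances in Neural Information Processing Systems*, 34.

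Boushehrian, A., Salehkaleybar, S., and Kiyavash, N. (2026). Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781.

Cai, M. and Hara, H. (2026). Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984.

Dai, H., Albrecht, I., Spirtes, P., and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780.

Hoyer, P. O., Shimizu, S., Kerminen, A. J., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *International Journal of Approximate Reasoning*, 49(2).

Jin, J. and Syrgkanis, V. (2023). Learning causal representations from general environments: Identifiability and intrinsic ambiguity. arXiv:2311.12267.

Salehkaleybar, S., Ghassami, A., Kiyavash, N., and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21.

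Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7.

Yang, Y., Ghassami, A., Nafea, M., Kiyavash, N., Zhang, K., and Shpitser, I. (2022). Causal discovery in linear latent variable models subject to measurement error. *Advances in Neural Information Processing Systems*, 35. arXiv:2211.03984.

Yang, Y., Nafea, M., Kiyavash, N., Zhang, K., and Ghassami, A. (2024). Causal discovery in linear models with unobserved variables and measurement error. arXiv:2407.19426.

Zhang, K., Gong, M., Ramsey, J., Batmanghelich, K., Spirtes, P., and Glymour, C. (2018). Causal discovery with linear non-Gaussian models under measurement error: Structural identifiability results. *Conference on Uncertainty in Artificial Intelligence*.

## A Proofs of the main results

Write $s(v)$ for the support of $w_v$, and $\langle K\rangle$ for the span of the rows of a set $K$ of nodes. We use two facts that hold in every representation.

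First, by (1), the entry $w_{vi}$ is a nonzero multiple of the total effect of $i$ on $v$. Thus $w_{ii}\neq0$, and $w_{vi}\ne0$ only if $i=v$ or $i\in An(v)$. The rows of $B$ therefore form a triangular basis of $\mathbb R^n$.

Second, define

$$
F(v)=(Pa(v)\cup\{v\})\cap B,\qquad
x_v=\begin{cases}e_v,& v\in B,\\ w_v,& v\notin B.\end{cases}
$$

By (1), the expansion of $x_v$ in this basis uses exactly the rows of $F(v)$. Hence, for $Q\subseteq B$,

$$
x_v\in\langle Q\rangle\iff F(v)\subseteq Q. \tag{3}
$$

### A.1 Proof of Theorem 1

Reversal is a weight-preserving bijection between the paths from $i$ to $v$ in one diagram and the paths from $v$ to $i$ in the other. ∎

### A.2 Proof of Theorem 2 and Proposition 1

As in Salehkaleybar et al. (2020) and Yang et al. (2022), we read ancestry from supports. Assumption 2(a) says that $s(v)=An(v)\cup(\{v\}\cap B)$. Consequently, $s(i)$ is the smallest row support containing $i$, and the ancestral group of $i$ is $\{v:s(v)=s(i)\}$.

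**(i) ⇒ (ii).** Both $s(i)$ and $s(\sigma i)$ are the smallest row support containing $i$, so the groups agree. In either model, an order of the groups is causal exactly when the group of $i$ comes no later than that of $v$ whenever $i\in s(v)$. So the causal orders agree as well.

**(ii) ⇒ (iii).** Both $w_i$ and $w_{\sigma i}$ are nonzero in column $i$. Hence $M$ has a directed path from $i$ to $\sigma i$, and $M'$ has one from $\sigma i$ to $i$, possibly of length zero. A common causal order forces the two nodes into the same group.

**(iii) ⇒ (i).** Let $J\subseteq B$ be closed under taking ancestors in $M$. Since $s(\sigma j)=s(j)$ for all $j\in B$,

$$
\text{the rows of }\sigma J\text{ form a triangular basis of the vectors supported in }J. \tag{4}
$$

Take $J=s(v)$. The vector $x'_v$ is supported in $J$, so (3) for $M'$ gives $F'(v)\subseteq\sigma J$. Thus $s(u)\subseteq s(v)$ along every edge $u\to v$ of $M'$. Since $i\in s(\sigma i)$, every descendant of $\sigma i$ in $M'$ is nonzero in column $i$, which is Assumption 2(a). ∎

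*Proof of Proposition 1.* No parent of $\sigma i$ can be nonzero in column $i$, so we must take $\varepsilon'_{\sigma i}=w_{\sigma i,i}\,e_i$. By (4), the rows of $\sigma B$ form a basis, and (1) then determines all weights. By (4) with $J=An(i)$, the parents of $\sigma i$ lie in $\sigma An(i)$, so the resulting diagram is acyclic.

Scaling rows makes each nonzero $\varepsilon'_v$ a unit vector and gives a SEM-UR. For a SEM-ME we scale columns instead, and need $\mathcal Y\subseteq\sigma B$, which holds exactly when $\sigma$ fixes $\mathcal Y$ pointwise. We also need each $\sigma i\in\mathcal Z$ to have a child. This is then automatic: $i\in\mathcal Z$ has a child in $M$, so column $i$ has at least two nonzero entries. ∎

### A.3 Proof of Theorem 3

The *family space* of $v$ is

$$
S_v=\langle Pa(v)\cup\{v\}\rangle=\langle F(v)\rangle .
$$

For a row or unit vector $x$, let $[x]$ be the intersection of all family spaces containing $x$. Thus $[x]=[y]$ means that $x$ and $y$ lie in the same family spaces. By (3), we have $[x_v]=S_v$.

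**Lemma 1.** *In any representation, the direct group of $i\in B$ is $\{v:[w_v]=[w_i]\}$.*

*Proof.* Let $l$ be a u-leaf node, so that $[w_l]=S_l$. Then $[w_l]=[w_i]$ means that $i\in Pa(l)$ and that $Pa(l)\subseteq F(k)$ whenever $i\in F(k)$. The case $k=i$ is the first inclusion in (2). Given that inclusion, no child of $i$ lies in $Pa(l)$, so the remaining cases are the second inclusion in (2).

If $v\in B\setminus\{i\}$, then $[w_v]=[w_i]$ would make $v$ and $i$ parents of each other. ∎

For subspaces, write $S\preceq T$ if **either $S=T$ or $\dim S<\dim T$**. This is a partial order, and $S\subseteq T$ implies $S\preceq T$.

**Lemma 2.** *Under Assumption 2(a), Assumption 2(b) holds if and only if the following hold for all $v\in K\subseteq\mathcal V$ and all columns $i$.*

- *(F1) If the rows of $K$ are supported in $s(v)$ and $w_v\in\langle K\setminus\{v\}\rangle$, then $[w_v]\preceq\langle K\rangle$.*
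- *(F2) If the rows of $K$ are supported in $s(i)$, the node $v$ is the only one in $K$ with $i\in s(v)$, and $e_i\in\langle K\rangle$, then $[w_v]+[e_i]\preceq\langle K\rangle$.*

*Proof.* We first note that (F1) for u-leaf nodes implies (F1) for $v\in B$. An expression of $w_v$ in the other rows of $K$ must use, with nonzero coefficient, a row whose basis expansion involves $w_v$. That row belongs to a u-leaf child $l$ of $v$. Then $s(l)=s(v)$ and $w_l\in\langle K\setminus\{l\}\rangle$, so $[w_v]\subseteq S_l\preceq\langle K\rangle$.

Next we match the remaining conditions with (b). By (a), the possible parents of $v$ are the nodes $u\ne v$ with $s(u)\subseteq An(v)$. So (F1) and (b1) at a u-leaf node concern the same sets.

In (F2), the node $v$ ranges over the ancestral group of $i$, and $K\setminus\{v\}$ over sets of possible parents of $i$. Moreover, $e_i\in\langle K\rangle$ says that $w_v$, with entry $i$ set to zero, lies in $\langle K\setminus\{v\}\rangle$. So (F2) concerns the sets in (b1) when $v=i$, and those in (b2) otherwise. The other instances of (b2) are vacuous: there $w_v$ has a nonzero entry outside $s(i)$, where all possible parents of $i$ vanish.

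Put

$$
(x,R,Q)=\begin{cases}(w_v,\ K\setminus\{v\},\ F(v))&\text{in (F1), with } v \text{ a u-leaf node},\\ (e_i,\ K,\ F(v)\cup F(i))&\text{in (F2)}.\end{cases}
$$

In both cases $x\in\langle R\rangle\cap\langle Q\rangle$, and the asserted conclusion is $\langle Q\rangle\preceq\langle R\rangle$. By (3), and because no possible parent of $i$ is a child of $i$, the corresponding clause of (b) reads

$$
|R|\le|Q|\ \Longrightarrow\ |R|=|Q|\ \text{ and }\ w_l\in\langle Q\rangle\text{ for every u-leaf node }l\in R. \tag{5}
$$

If $\langle Q\rangle\preceq\langle R\rangle$ and $|R|\le|Q|$, then the two spaces are equal, which gives (5).

Conversely, assume (b) and suppose $\dim\langle R\rangle\le|Q|$. Choose a minimal $R_0\subseteq R$ with $x\in\langle R_0\rangle$. Its rows are independent, and in (F2) it still contains $v$. So (5) applies to $R_0$ and gives $|R_0|=|Q|$. Write $x=\sum_{u\in R_0}a_uw_u$, where all $a_u\ne0$. Both $x$ and the u-leaf terms lie in $\langle Q\rangle$, hence so does $\sum_{u\in R_0\cap B}a_uw_u$. This forces $R_0\cap B\subseteq Q$. Thus $\langle R_0\rangle\subseteq\langle Q\rangle$, and comparing dimensions gives $\langle Q\rangle=\langle R_0\rangle=\langle R\rangle$. ∎

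Suppose now that both $M$ and $M'$ satisfy (a). By Theorem 2, whenever $\sigma i\ne i$, the node $\sigma i$ is a u-leaf child of $i$ in $M$, and $i$ is a u-leaf child of $\sigma i$ in $M'$. Extend $\sigma$ to the involution of $\mathcal V$ that exchanges these pairs and fixes all other nodes. It preserves supports and maps the u-leaf nodes of $M$ onto those of $M'$.

**Lemma 3.** *If $M$ satisfies Assumption 2 and $M'$ satisfies Assumption 2(a), then $S_v\preceq S'_{\sigma v}$ for every node $v$.*

*Proof.* Let $K=Pa'(\sigma v)\cup\{\sigma v\}$. Its rows span $S'_{\sigma v}$ and are supported in $s(\sigma v)=s(v)$.

If $v\in B$, then $e_v\in\langle K\rangle$, and $\sigma v$ is the only node of $K$ whose row is nonzero in column $v$. By (F2),

$$
S_v=[e_v]\subseteq[w_{\sigma v}]+[e_v]\preceq\langle K\rangle .
$$

If $v\notin B$, then (1) for $\sigma v$ in $M'$ is a linear dependence involving every row of $K$. Also $v\in K$, since $v$ is either $\sigma v$ or a parent of it in $M'$. By (F1), $S_v=[w_v]\preceq\langle K\rangle$. ∎

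*Proof of Theorem 3.* We show that each of (i)–(iv) is equivalent to

$$
M'\text{ satisfies (a), and }S'_{\sigma v}=S_v\text{ for all }v. \tag{$\ast$}
$$

**(i) ⇒ (iv) ⇒ (∗).** The number of edges of $M$ is $\sum_v\dim S_v-n$, and likewise for $M'$. Under (i), Lemma 3 with the models interchanged gives (iv). Under (iv), none of the relations $S_v\preceq S'_{\sigma v}$ of Lemma 3 can be strict, which gives (∗).

**(∗) ⇒ (i).** Conditions (F1) and (F2) involve only $\mathbf W$, the supports $s(i)=s(\sigma i)$, and the operation $[\,\cdot\,]$. These are the same in both models, so Lemma 2 transfers (b) from $M$ to $M'$.

**(∗) ⇒ (ii), and the isomorphism.** If $\sigma i\ne i$, then $\sigma i$ is a u-leaf child of $i$ in $M$, so $w_i\in[w_{\sigma i}]$. The same argument in $M'$ gives $w_{\sigma i}\in[w_i]$. Hence $[w_i]=[w_{\sigma i}]$, and by Lemma 1 the direct groups of the two models agree. For $i\in B$ and $v\ne i$,

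$$
i\in Pa(v)\iff w_i\in S_v\iff w_{\sigma i}\in S'_{\sigma v}\iff\sigma i\in Pa'(\sigma v).
$$

So $\sigma$ is an isomorphism that preserves every group, and the causal orders of the groups agree.

**(ii) ⇒ (iii).** As in the proof of Theorem 2, there are directed paths from $i$ to $\sigma i$ in $M$ and from $\sigma i$ to $i$ in $M'$. A common causal order puts both nodes in one group.

**(iii) ⇒ (∗).** By Theorem 2, $M'$ satisfies (a). By Lemma 1, for every node $u$ the rows $w_u$ and $w_{\sigma u}$ lie in the same family spaces of $M$. Hence $S_v$ contains the $|F(v)|$ independent rows of $\sigma F(v)\subseteq B'$, so $S_v=\langle\sigma F(v)\rangle$. It also contains $x'_{\sigma v}$, which is $e_v$ if $v\in B$ and $w_{\sigma v}$ otherwise. Now (3) for $M'$ gives $S'_{\sigma v}\subseteq S_v$, and Lemma 3 gives equality. ∎

## B Comparison with the original formulation and proof

**The equivalence class.** The proofs of Yang et al. (2022) treat a class as the set of models obtained by choosing new centers within the groups. This is condition (iii) of Theorems 2 and 3, so our classes are the ones used there.

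The order of the groups cannot be dropped from the definition. Let $Z_1,Z_2,Z_3$ be roots with noise terms $N_1,N_2,N_3$, and let

$$
Y_4=Z_1+Z_2+N_4,\qquad Z_5=Z_1+Z_2+Z_3 .
$$

This model is faithful: no paths can cancel, every possible parent is a parent, and (b2) is vacuous. It has the alternative with roots $Z_2,Z_3$ and

$$
Z_5=Z_2+Z_3+N_1,\qquad Z_1=Z_5-Z_2-Z_3,\qquad Y_4=Z_5-Z_3+N_4 .
$$

All direct groups are singletons in both models. Yet the second model is unfaithful, since $Z_2$ has zero total effect on $Z_1$. The two have no common causal order, because the edge between $Z_1$ and $Z_5$ is reversed.

**The proof.** Using part (b) to bound the number of parents in an alternative is an idea of Yang et al. (2022, Appendix C.3). They combine it with explicit formulas for the weights after each exchange. They then argue separately, inside and outside the class, about added edges, cancelled edges and faithfulness. Lemma 3 keeps the span along with its dimension and applies to all exchanges at once. Its equality case (∗) then settles both directions of the theorem, with no intermediate models and no formulas for the new weights.
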